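# The Communication Cost of Policy Sharing in Partially Observable Homogeneous Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy sharing is standard in cooperative multi-agent reinforcement learning. It is lossless for homogeneous agents that observe their distinct local states exactly, and it can be exponentially suboptimal for agents that observe nothing. We quantify the regime in between. Let $N$ agents start at random, non-clustered positions in $[0,1]^d$, with $d\ge2$ fixed. Each agent measures on the order of $k$ nearby teammates, with independent Gaussian noise equal to $\varepsilon$ times the typical spacing. In every such homogeneous Markov game with returns in $[0,1]$, one shared policy with memory matches any joint policy to within $1/N$, after the team anonymously broadcasts

$$O\big(N\min\{1,\ \varepsilon^2+(\varepsilon^2\log N)^{d/2}+(\log N)/k\}\big)$$

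bits in expectation. A one-step covering game requires this many bits, with $1/k$ in place of $(\log N)/k$ and up to an additive $O(\log N)$. With unlimited sensing range and no communication, the worst-case loss vanishes exactly when the noise is $o(1/(N\log N))$ for $d=2$, or $o(N^{-1/2-1/d}/\sqrt{\log N})$ for $d\ge3$.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team acts in a common environment to maximize one return. Large teams are usually trained with *policy sharing*, in which all agents run the same policy on their own observations. Chen et al. (2022) justified this practice for homogeneous Markov games (MGs), whose dynamics, rewards and observations respect permutations of the agents. Their argument requires every agent to observe the state exactly. At the other extreme, Kuba et al. (2022) showed that sharing can lose an exponential factor when agents have nothing to observe.

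Real teams lie between these extremes. Sensors are noisy and have limited range, and the experiments of Chen et al. let each agent see only ten teammates. Agents that share a policy must then infer their roles from views that disagree. They can repair the disagreement by communicating. This raises two questions: how good must observations be for sharing to be free, and how much communication is needed when they are worse?

In this paper, we address both questions for large teams in a fixed dimension, with non-clustered initial positions and independent Gaussian measurement noise. We give a protocol whose cost is quadratic in small noise. We then identify three obstructions that bind every protocol: close agents can trade places continuously, an agent can mistake itself for its neighbor, and distant agents cannot be counted. The results concern what shared policies with memory can achieve, and we make no claim about computational efficiency.

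We make three contributions: (1) upper and lower bounds on the communication that makes sharing nearly lossless, which match up to constants when noise is the bottleneck and up to logarithmic terms otherwise; (2) the exact order of the noise that sharing tolerates with unlimited range and no communication; and (3) an exponential bound on the value of silent shared policies at larger noise.

## 2 Related Work

**Policy sharing.** The closest works are Chen et al. (2022) and Kuba et al. (2022), which treat the two endpoints of our model. Appending an identifier to each observation removes the restriction (Terry et al., 2020), but presupposes that identifiers have been assigned. Sanjari et al. (2023) prove optimality of symmetric policies in mean-field limits. Lee et al. (2026) argue that anonymous agents need coordination at test time. To our knowledge, no earlier work determines the cost of sharing as a function of observation quality.

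**Naming and ordering.** Anonymous stations can acquire distinct names in $O(N)$ slots of a shared channel (Nakano & Olariu, 2000). This is our fallback, and we determine how much sensing improves on it. Dym et al. (2024) show that point clouds in dimension at least two have no continuous canonical ordering, which is the qualitative form of our first obstruction. Kunisky & Niles-Weed (2022) match a point cloud with its noisy copy when one party holds both. Our agents each hold only one copy.

**Agreement from correlated data.** The quadratic dependence on noise comes from the mechanism behind Raz's (2011) counterexample to strong parallel repetition and the rounding scheme of Kindler et al. (2008). Our lower bounds on tori are relatives of the foam problem of Feige et al. (2007). We also use correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2009), compression by sampling and hashing (Braverman & Rao, 2014; Li & Anantharam, 2021), and Gaussian smoothing of decisions (Cohen et al., 2019).

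## 3 Homogeneous Markov Games with Noisy Views

Fix $d\ge2$ and $\kappa\ge2^d$. The letters $c,C$ denote positive constants that depend only on $d$ and $\kappa$ and may change between occurrences. Throughout, $N$ is sufficiently large in terms of $d$ and $\kappa$.

### 3.1 Definition and Examples

**Definition 1.** A partially observable cooperative MG with $N$ agents and total return in $[0,1]$ is *homogeneous with $(\sigma,\rho)$-views* if:

1. The agents have common action and observation spaces, and permutations of the agents act on the states. The initial law and team reward are invariant. The transition and joint observation kernels are equivariant.
2. The initial state includes positions $x=(x_1,\dots,x_N)\in([0,1]^d)^N$ with $\Pr[|x_i-x_j|\le r]\le\kappa r^d$ for all $i\ne j$ and $r>0$.
3. Agent $i$ measures $y^i_j=x_j+\sigma\xi^i_j$, where the $\xi^i_j$ are standard Gaussian vectors, independent of each other and of the state. Its first observation includes its *view*: the point $y^i_i$ and the unordered set $\{y^i_j: j\ne i,\ |y^i_j-y^i_i|\le\rho\}$.

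Nothing else is assumed about the dynamics or later observations. We take $\sigma>0$ and $\rho\in[N^{-1/d},\infty]$, and write

$$\varepsilon=\sigma N^{1/d},\qquad k=N\min\{\rho,1\}^d .$$

A *joint policy* $\pi=(\pi^1,\dots,\pi^N)$ gives each agent its own randomized, history-dependent policy, without communication. Its expected return is $J(\pi)$.

Under a *shared policy*, all agents run the same program with independent private coins. Before their first action, they may use an anonymous broadcast channel. In each slot, every agent transmits a pulse or stays quiet, and everyone hears the number of pulses. The sequence of these numbers is the *transcript*, and it determines when communication ends. A slot with $n$ pulses costs $\max\{1,n\}$ bits. A shared policy is *silent* if it uses no slots.

**Example: exact views.** In the limit $\sigma=0$, $\rho=\infty$, the agents can sort their almost surely distinct positions. By Lemma 4 below, silent sharing is then lossless, which is the conclusion of Chen et al. (2022). We read their full observability as holding up to relabeling of teammates, since a permutation-preserving observation of agent $i$ is unchanged by permutations that fix $i$.

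**Example: the covering game.** Positions are independent and uniform. Each agent sees only its view and selects one of $N$ landmarks. The return is $1$ if all landmarks are covered and $0$ otherwise. This is a one-step version of Cooperative Navigation (Lowe et al., 2017). The joint policy that sends agent $i$ to landmark $i$ has return $1$.

### 3.2 The Cost of Policy Sharing

**Theorem 1.**

(i) *For every game in Definition 1 and every joint policy $\pi$, some shared policy has return at least $J(\pi)-1/N$ and expected cost at most*

$$CN\min\Big\{1,\ \varepsilon^2+(\varepsilon^2\log N)^{d/2}+\frac{\log N}{k}\Big\}.$$

(ii) *In the covering game, every shared policy with return at least $1/2$ has expected cost at least*

$$cN\min\Big\{1,\ \varepsilon^2+(\varepsilon^2\log N)^{d/2}+\frac1k\Big\}-C\log N .$$

The bounds agree up to constants whenever the noise terms exceed a large constant times $(\log N)/k$. For example, in the plane with unlimited range and $\sigma\ge C/N$, the worst-case cost is

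$$\Theta\big(\min\{N,\ \sigma^2N^2\log N\}\big).$$

When the range term dominates, a logarithmic gap remains. The two parts are proved in Appendices A and B.

The additive term in Theorem 1 leaves open when communication can be dropped entirely. Define

$$\Gamma=\begin{cases}N\sqrt{\log N},&d=2,\\ N^{1/2+1/d},&d\ge3,\end{cases}\qquad \sigma_*=\frac1{\Gamma\sqrt{\log N}} .$$

**Theorem 2.** *Let $\rho=\infty$. For every game in Definition 1 and every joint policy $\pi$, some silent shared policy has return at least $J(\pi)-C\sigma/\sigma_*-1/N$. In the covering game, every silent shared policy has return at most $1-c\min\{1,\sigma/\sigma_*\}$.*

For comparison, sorting uniform positions by one coordinate must resolve gaps of order $N^{-2}$. Theorem 2 is proved in Appendix C. The next result, proved in Appendix B.2, describes the approach to exponential loss.

**Theorem 3.** *In the covering game, every silent shared policy has return at most $2\exp(-cN\min\{1,\varepsilon^2\})$. If $d\ge3$, $\rho=\infty$ and $\sqrt{(\log N)/N}\le\varepsilon\le(\log N)^{-3/2}$, the best such return is $\exp(-\Theta(N\varepsilon^2))$.*

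## 4 Naming Protocol

To imitate a joint policy, it suffices for the agents to acquire distinct names in $[N]=\{1,\dots,N\}$ and remember them (Lemma 4).

**Contention.** Suppose that a publicly known number $n$ of agents are unnamed. Each transmits with probability $1/n$, and a sole transmitter takes the next name. A slot succeeds with probability at least $1/e$ and has expected cost at most $2$. Naming all $n$ agents therefore costs $O(n)$ in expectation. We reserve this procedure for agents that are too close together to be named by sight.

### 4.1 Random Tags

Let $\tau=C_1\sigma\sqrt{\log N}$, where the constant $C_1\ge1$ is large enough that the event

$$\mathcal E=\{|y^i_j-x_j|\le\tau\text{ for all }i,j\}$$

has probability at least $1-N^{-6}$. Put $\Lambda=N^{-1/d}/100$ and assume $10\tau\le\Lambda$.

A *tag* is a pair $t=(z,\lambda)$ with scale $\lambda\in\{\Lambda,\Lambda/2,\dots\}$, $\lambda\ge10\tau$, and center $z\in(\lambda/\sqrt d)\mathbb Z^d\cap[-1,2]^d$. Fix an order on this finite set. For a configuration $y$, let $a_1\le a_2$ be the two smallest distances from $z$ to its points, each truncated at $10\Lambda$. Define

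$$\psi_t(y)=\min\{2-a_1/\lambda,\ a_2/\lambda-6,\ 20-a_2/\lambda\},$$

and let $\phi_t(y)$ be $\psi_t(y)$ clipped to $[0,1]$. Thus $\phi_t>0$ when the tag singles out one point at a scale suited to its isolation. These quantities depend only on the unordered points within $10\Lambda$ of $z$.

We use two laws on sets of tags, each with independent inclusions. Write $\eta_t=\sigma/\lambda$.

- Under $P_y$, tag $t$ is included with probability $p_t(y)=\sin^2(\pi\phi_t(y)/2)$.
- Under $Q_y$, it is included with probability $\eta_t^2+(1-2\eta_t^2)p_t(y)$ if $\psi_t(y)>-1/2$, and never otherwise.

Finally, let $\Delta_j(y)$ be the distance from $y_j$ to the nearest other point, and set

$$\bar\Delta_j(y)=\max\{\tau,\min\{\Delta_j(y),\Lambda\}\},\qquad v_j(y)=\sigma^2/\bar\Delta_j(y)^2,\qquad\Psi(y)=\sum_jv_j(y).$$

### 4.2 Agreeing on the Tags

Replace $\rho$ by $\min\{\rho,1\}$, and note that $\Lambda\le\rho/100$. Partition $[-1,2]^d$ into $O(N/k)$ equal cubes, called *zones*, with diameter between $\rho/20$ and $\rho/10$. A tag belongs to the zone containing its center.

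Agent $i$ is a *member* of zone $Z$ if $y^i_i$ is within $4\Lambda$ of $Z$, and a *listener* if it is within $\rho/2$. A listener sees all of its measured points within $24\Lambda$ of $Z$.

Each zone has a public seed, which will later be fixed and written into the policy. The seed is a Poisson process of points $(T,u)$, where $T$ is a set of tags of $Z$ and $u>0$, with unit rate for each $T$. Every point carries an independent infinite string of fair bits. The zones are processed in a fixed order, with $P$ and $Q$ restricted to the current zone.

**Election.** For $h=\lceil\log_2N\rceil,\dots,0$, each member transmits with probability $2^{-h}$, stopping at the first nonempty slot. The transmitters in that slot use contention to choose one leader. If all slots are empty, the zone is skipped.

**Encoding.** The leader $i$ chooses the point minimizing $u/P_{y^i}(T)$. The tags in this $T$ are *selected*. It broadcasts the first

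$$b_Z=\lceil C_2(\widehat\Psi_Z+\log N)\rceil$$

bits of the point's string, in a self-delimiting code. Here $C_2$ is a large constant, and $\widehat\Psi_Z$ is the sum of $v_j(y^i)$ over its measured points within $23\Lambda$ of $Z$.

**Decoding.** Among the points whose strings begin with these bits, listener $i'$ chooses the one minimizing $u/Q_{y^{i'}}(T)$.

**Naming.** The *owner* of a selected tag $(z,\lambda)$ is the agent seen within $4\lambda$ of $z$. An owner is *new* if it owns no selected tag of an earlier zone. The leader announces the number of new owners. They take the next unused names, in the order of their first selected tags.

After the last zone, the remaining agents use contention. The protocol is aborted if its cost exceeds $N^3$ or the announced counts exceed $N$.

## 5 Three Obstructions

Each term of Theorem 1(ii) has its own cause.

**Trading places.** Rotating two neighbors by half a turn exchanges them, so a shared policy must switch their roles somewhere along the rotation. There are $\Theta(N)$ such rotations. Resolving all of them costs $\Omega(N\min\{1,\varepsilon^2\})$ bits, up to an additive constant.

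**Mistaken identity.** If two agents are within a small multiple of $\sigma\sqrt{\log N}$, neither can rule out that it is the other. When there are polynomially many such pairs, the cost must be proportional to their number. This gives the second term.

**Unseen agents.** The number of names that a region needs is random and cannot be seen from afar. There are $\Theta(N/k)$ mutually invisible regions, which gives the third term.

## 6 Conclusion

We have bounded the communication that makes policy sharing nearly lossless in homogeneous MGs with noisy, range-limited views. The noise terms are tight, and with unlimited range we have located the noise level at which silent sharing stops being lossless. The logarithmic gap in the range term remains open, as does the corresponding theory for memoryless policies over many steps.

## References

- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
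- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- M. Braverman and A. Rao. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 2014.
- L. Brègman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.*, 1973.
- D. Chen, Y. Li and Q. Zhang. Communication-efficient actor-critic methods for homogeneous Markov games. *ICLR*, 2022.
- J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- U. Feige, G. Kindler and R. O'Donnell. Understanding parallel repetition requires understanding foams. *CCC*, 2007.
- T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing*, 2009.
- G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
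- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- J. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.
- D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.
- D. Lee, S. Sathish, J. Kim, W. Kim and A. Zhang. Position: Beyond training time, test-time coordination is essential for cooperative MARL. arXiv:2610.17409, 2026.
- C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- R. Lowe et al. Multi-agent actor-critic for mixed cooperative-competitive environments. *NeurIPS*, 2017.
- K. Nakano and S. Olariu. Randomized initialization protocols for ad hoc networks. *IEEE Trans. Parallel Distrib. Syst.*, 2000.
- J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory A*, 1997.
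- R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 2011.
- S. Sanjari, N. Saldi and S. Yüksel. Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers. *Math. Oper. Res.*, 2023.
- G. Soules. New permanental upper bounds for nonnegative matrices. *Linear Multilinear Algebra*, 2003.
- J. Terry et al. Revisiting parameter sharing in multi-agent deep reinforcement learning. arXiv:2005.13625, 2020.

## Appendix A: Proof of Theorem 1(i)

### A.1 Names Suffice

**Lemma 4.** *Suppose a shared protocol turns the views into distinct names in $[N]$ with probability at least $1-\delta$. Then for every $\pi$, some shared policy with the same cost has return at least $J(\pi)-\delta$.*

*Proof.* Let $\nu(i)$ be the name of agent $i$, and redefine $\nu$ as the identity when naming fails. For an independent uniform permutation $M$, the permutation $M\circ\nu$ is uniform and independent of the initial state and observations. By homogeneity, letting agent $i$ follow $\pi^{M(\nu(i))}$ has expected return $J(\pi)$. With probability at least $1-\delta$, this coincides with the shared policy "obtain a name $n$ and follow $\pi^{M(n)}$." Fix the best $M$. ∎

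### A.2 Properties of Tags

Call $y$ *close* to $x$ if $|y_j-x_j|\le\tau$ for all $j$. In that case $|\psi_t(y)-\psi_t(x)|\le1/10$ for every tag. Call agent $j$ *crowded* if $\Delta_j(x)<160\tau$. Let

$$\mathcal T=\{t:\psi_t(x)>-1\},\qquad K_t=\{j:|x_j-z|\le22\lambda\}.$$

**Lemma 5.**

(a) *If $j$ is not crowded, some tag with $|z-x_j|\le\lambda/2$ has $\phi_t(y)=1$ for all close $y$.*

(b) *If $\phi_t(y)>0$ for some close $y$, then every close configuration has exactly one agent within $4\lambda$ of $z$, and it is always the same agent.*

(c) *For $t\in\mathcal T$ and close $y$, the set $K_t$ is nonempty and $|\phi_t(y)-\phi_t(x)|\le\max_{j\in K_t}|y_j-x_j|/\lambda$. For every $j$,*

$$\sum_{t\in\mathcal T:\,j\in K_t}\eta_t^2\le Cv_j(x).$$

(d) *The expected number of crowded agents is at most $CN^2\tau^d$, and $\mathbb E\Psi(x)\le C\sigma^2\Gamma^2+N^{-4}$.*

*Proof.* (a) The smallest scale is below $20\tau$, so there is a largest scale with $8\lambda\le\Delta_j(x)$. Choose a center within $\lambda/2$ of $x_j$. At $x$ we have $a_1\le\lambda/2$ and $7.5\lambda\le a_2\le16.5\lambda$. The last inequality follows from maximality if $\lambda<\Lambda$, and from truncation if $\lambda=\Lambda$. Hence $\psi_t(x)\ge3/2$.

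(b) In $y$, one agent is within $2\lambda$ of $z$ and all others are beyond $6\lambda$. Passing to another close configuration moves each agent by at most $\lambda/5$.

(c) At $x$ we have $a_1<3\lambda$ and $a_2<21\lambda$. Thus $K_t\ne\emptyset$, and deleting the agents outside $K_t$ changes neither $a_1$ nor $a_2$, at $x$ or at $y$. Order statistics are $1$-Lipschitz in the maximum norm, which gives the first bound.

Now let $j\in K_t$. Either two agents lie within $21\lambda$ of $z$, so that $\Delta_j(x)\le43\lambda$, or $10\Lambda<21\lambda$. In both cases $\lambda\ge\bar\Delta_j(x)/43$. Each scale has at most $C$ centers within $22\lambda$ of $x_j$. Summing the geometric series gives the second bound.

(d) We have $\Pr[\Delta_j\le r]\le\kappa Nr^d$. This gives the first claim, and also

$$\mathbb E\bar\Delta_j^{-2}\le\Lambda^{-2}+2\kappa N\int_\tau^\Lambda r^{d-3}\,dr .$$

For $d\ge3$, the right side is at most $CN^{2/d}$. For $d=2$, we obtain $\mathbb E\Psi\le C\sigma^2N^2\log(e/\sigma)$. This is at most $C\sigma^2\Gamma^2$ if $\sigma\ge N^{-4}$, and at most $N^{-4}$ otherwise. ∎

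### A.3 Decoding

**Lemma 6.** *With probability $1-O(N^{-4})$, the event $\mathcal E$ holds and every listener of every zone with a leader recovers the selected tags.*

*Proof.* Fix $x$ and a zone $Z$. Let $I_Z$ be the set of agents within $22\Lambda$ of $Z$, and write $v_j=v_j(x)$ and $\Psi_Z=\sum_{j\in I_Z}v_j$. On $\mathcal E$, take any two agents $i,i'$, and let $P=P_{y^i}$ and $Q=Q_{y^{i'}}$ be restricted to $Z$.

If $\psi_t(y^{i'})\le-1/2$, both laws exclude $t$. Otherwise $t\in\mathcal T$. For either outcome of this tag, its probabilities $p$ under $P$ and $q$ under $Q$ satisfy $q\ge\eta_t^2$ and

$$|\sqrt p-\sqrt q|\le e_t:=\tfrac\pi2|\phi_t(y^i)-\phi_t(y^{i'})|+\eta_t .$$

Therefore $(p-q)^2/q\le8e_t^2+2e_t^4/\eta_t^2$. By Lemma 5(c), the $\chi^2$-divergence of this tag is at most

$$C\eta_t^2\sum_{j\in K_t}\big(1+|\xi^i_j|^4+|\xi^{i'}_j|^4\big).$$

Since $1+\chi^2$ multiplies over independent coordinates,

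$$\log\sum_T\frac{P(T)^2}{Q(T)}\le C\sum_{j\in I_Z}v_j\big(1+|\xi^i_j|^4+|\xi^{i'}_j|^4\big).\tag{1}$$

If $\sigma|\xi|\le\tau$, then $v_j|\xi|^2\le1$. Using $e^w\le1+we^w$, we get

$$\mathbb E\big[e^{v_j|\xi|^4/4}\mathbf 1_{\sigma|\xi|\le\tau}\big]\le1+v_j\,\mathbb E\big[|\xi|^4e^{|\xi|^2/4}\big]\le1+Cv_j .$$

Apply the exponential Markov inequality for each of the $O(N^2)$ choices of an agent and a zone. With probability $1-O(N^{-4})$, the event $\mathcal E$ holds and (1) is at most $C(\Psi_Z+\log N)$ for all $i,i',Z$.

Condition on such measurements and on the leaders, which are independent of the seeds. The leader's point $(T,u)$ has $T\sim P$, and $u/P(T)$ is an independent exponential variable of mean one. Given this point, the other points form a Poisson process of at most the original intensity. The expected number of them that match the broadcast bits and are preferred by the listener is at most $2^{-b_Z}u/Q(T)$. The decoding error is therefore at most

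$$2^{-b_Z}\sum_TP(T)^2/Q(T).$$

On $\mathcal E$, the quantities $\bar\Delta_j(x)$ and $\bar\Delta_j(y^i)$ are within a factor of $3$, so $\Psi_Z\le9\widehat\Psi_Z$. For large $C_2$, each error probability is at most $N^{-6}$. A union bound finishes the proof. ∎

### A.4 Correctness and Cost

If $10\tau>\Lambda$, or if the minimum in Theorem 1(i) equals $1$, the claimed bound is of order $N$ and contention suffices. Otherwise we run the protocol of Section 4.

Suppose the event of Lemma 6 holds. By Lemma 5(b), every selected tag has one owner, on whom all listeners agree. If selected tags of $Z$ and $Z'$ have the same owner, every member of $Z$ is within $12\Lambda+\rho/10<\rho/2$ of $Z'$, and so listens to $Z'$. All members of $Z$ therefore compute the same ordered list of new owners. The leader and the owners are members, so the assigned names are distinct and consecutive.

An uncrowded agent is a member of the zone containing its tag from Lemma 5(a). That zone has a leader, who selects the tag with probability one. Only crowded agents remain for contention.

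An election among $n$ members uses $O(\log N)$ slots in expectation. The expected number of pulses in its first nonempty slot is at most

$$1+\sum_hn2^{-h}\exp(-n2^{-h-1})=O(1).$$

Each count takes $O(\log N)$ bits. On $\mathcal E$ we have $\sum_Z\widehat\Psi_Z\le C\Psi(x)$, because each agent is within $24\Lambda$ of at most $C$ zones. The failure event of Lemma 6 contributes $O(1)$ to the expected cost, by the abort rule. By Lemma 5(d), the expected cost is at most

$$C\big((N/k)\log N+\sigma^2\Gamma^2+N^2\tau^d\big)\le CN\big((\log N)/k+\varepsilon^2+(\varepsilon^2\log N)^{d/2}\big).$$

This is $O(N)$, so an abort has probability $O(N^{-2})$. By Markov's inequality, some fixed choice of seeds has both failure probability and expected cost at most three times their averages. Lemma 4 completes the proof. ∎

## Appendix B: Proofs of Theorem 1(ii) and Theorem 3

This appendix concerns the covering game.

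### B.1 Preliminaries

**Lemma 7.** *There are at most $3^{b+1}$ transcripts of cost at most $b$. If a shared policy wins at cost at most $b$ with probability $w$, some silent shared policy wins with probability at least $3^{-b-1}w$.*

*Proof.* Encode an empty slot by the symbol $0$, and a slot with $n\ge1$ pulses by $n-1$ twos followed by a one. This is injective, and the length equals the cost. For each transcript, consider the silent policy that acts as though it had heard that transcript. Whenever the original policy wins at cost at most $b$, one of these policies wins with the same views and coins. ∎

**Lemma 8.** *Let the agents choose independent actions with laws $\alpha_1,\dots,\alpha_N$ on $[N]$, and let $V$ be the probability that all actions differ. For a family of disjoint pairs $l=\{j,j'\}$, put*

$$q_l=1-\max_{a\ne a'}\alpha_j(a)\alpha_{j'}(a').$$

*Then $V\le\exp(-\frac15\sum_lq_l)$.*

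*Proof.* The probability $V$ is the permanent of the matrix with rows $\alpha_i$. Brègman (1973) bounds the permanent of a zero-one matrix with row sums $n_i$ by $\prod_i(n_i!)^{1/n_i}$.

Let $u_i=1-\max_a\alpha_i(a)$. As in Soules (2003), write $\alpha_i$ as a mixture, over $n$, of the uniform laws on its $n$ most likely actions. The weight on $n=1$ is at most $1-u_i$, and $(n!)^{1/n}/n\le3/4$ for $n\ge2$. Multilinearity gives $V\le\prod_i(1-u_i/4)$.

Also $V\le\prod_l(1-t_l)$, where $t_l$ is the probability that pair $l$ collides. If the two most likely actions differ, then $q_l\le u_j+u_{j'}$. If they agree, then $t_l\ge1-u_j-u_{j'}$. In either case $q_l\le u_j+u_{j'}+t_l$, so $\sum_lq_l\le5\log(1/V)$. ∎

**Pairs.** Divide $[0,1]^d$ into cells of side $L=1/\lceil N^{1/d}\rceil$. The expected number of cells containing exactly two agents is of order $N$. By the bounded differences inequality, there are at least $cN$ such cells with probability $1-e^{-cN}$.

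Condition on the assignment of agents to cells. In a cell containing exactly the agents $j<j'$, write $x_j=z+w$ and $x_{j'}=z-w$. Call them a *pair* if $z$ lies in the concentric cube of side $L/2$ and $|w|\le L/4$. Different cells are independent, and

$$\Pr[\text{the agents form a pair and }w\in A]=L^{-d}\operatorname{vol}(A)\quad\text{for }A\subseteq\{|w|\le L/4\}.\tag{2}$$

Given $z$ and $|w|$, the direction of $w$ is uniform. We may therefore write, for pairs $l=1,\dots,m$,

$$w_l=r_l(e_l\cos\theta_l+e_l'\sin\theta_l),$$

with a uniformly random orthonormal pair $(e_l,e'_l)$ and an independent uniform angle $\theta_l$. Conditioning on everything but the angles leaves $x=x(\theta)$, with $\theta$ uniform on a torus. Adding $\pi$ to $\theta_l$ applies the transposition $S_l$ that exchanges the two agents of pair $l$.

**Orientations.** Fix a silent shared policy. Let $V(x)$ and $q_l(x)$ be the quantities of Lemma 8 given $x$. For pair $l$, put

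$$p_l(x)=\Pr[a_j>a_{j'}\mid x]+\tfrac12\Pr[a_j=a_{j'}\mid x].$$

Then $\min\{p_l,1-p_l\}\le q_l$.

Let $s=\sigma/\sqrt2$. The two agents' measurements can be written as $x+s\xi\pm s\zeta$, with independent standard Gaussians $\xi,\zeta$ in $\mathbb R^{Nd}$. Averaging over $\zeta$ gives a function $h_l$ with values in $[0,1]$ such that

$$p_l(x)=\mathbb E\,h_l(x+s\xi),\qquad h_l\circ S_l=1-h_l,\qquad h_l\circ S_{l'}=h_l\quad(l'\ne l).\tag{3}$$

The symmetries hold because the policy is shared and the views are unordered.

### B.2 Trading Places

Let $\gamma(\varepsilon)=\min\{1,\varepsilon^2\}$ for $d\ge3$, and $\gamma(\varepsilon)=\varepsilon^2\log(1+\varepsilon^{-2})$ for $d=2$. In both cases $\frac12\min\{1,\varepsilon^2\}\le\gamma\le1$.

**Lemma 9.** *Every silent shared policy wins with probability at most $2e^{-cN\gamma(\varepsilon)}$.*

*Proof.* We first replace the agents' independent measurements by one common measurement $Y=x+\frac\sigma2\xi$. Define

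$$g_l^+(y)=\mathbb E\,h_l(y+\tfrac\sigma2\zeta),\qquad g_l^-=1-g_l^+,\qquad p_l^+=p_l,\qquad p_l^-=1-p_l .$$

Reverse hypercontractivity (Borell, 1982) states, in particular, that for bounded $f\ge0$,

$$\mathbb E_\xi\log\mathbb E_\zeta f\big((\xi+\zeta)/\sqrt2\big)\ge2\log\mathbb E\sqrt{f(\xi)} .$$

Since $\sqrt f\ge f$ when $f\le1$, it gives $\mathbb E\log g_l^\pm(Y)\ge2\log p_l^\pm(x)$. For $\omega\in\{+,-\}^m$, Jensen's inequality yields

$$F_\omega(x):=\mathbb E\prod_lg_l^{\omega_l}(Y)\ge\prod_lp_l^{\omega_l}(x)^2 .$$

We have $\max\{p_l^+,p_l^-\}\ge\max\{1/2,1-q_l\}\ge e^{-2q_l}$. Lemma 8 therefore gives $\max_\omega F_\omega\ge V^{20}$. Put $G_A=\prod_{l\in A}(2g_l^+-1)$. By Parseval's identity on $\{+,-\}^m$,

$$V(x)^{40}\le\sum_\omega F_\omega(x)^2=2^{-m}\sum_{A\subseteq[m]}\mathbb E[G_A(Y)\mid\theta]^2.\tag{4}$$

Next consider one pair, and let $Y_l\in\mathbb R^{2d}$ be its part of $Y$. Let $G(Y_l)$ be bounded and odd under $S_l$, and put $\mu(\theta_l)=\mathbb E[G\mid\theta_l]$. The Fisher information of $Y_l$ about $\theta_l$ is $I_l=8r_l^2/\sigma^2$. Since $\mu$ has mean zero, the Wirtinger and Cramér–Rao inequalities give

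$$\mathbb E\mu^2\le\mathbb E(\mu')^2\le I_l\,\mathbb E\operatorname{Var}(G\mid\theta_l)=I_l(\mathbb EG^2-\mathbb E\mu^2).$$

Thus conditional expectation from $L^2(Y_l)$ to $L^2(\theta_l)$ has squared norm at most $1-\delta_l$ on odd functions, where $\delta_l=1/(1+I_l)$.

The variables $(\theta_l,Y_l)$ are independent across pairs, and independent of the other coordinates of $Y$. Conditional expectation given $\theta$ is therefore a tensor product of contractions. By (3), $G_A$ is odd under $S_l$ for each $l\in A$, and $|G_A|\le1$. Hence

$$\mathbb E_\theta\,\mathbb E[G_A(Y)\mid\theta]^2\le\prod_{l\in A}(1-\delta_l).$$

Substituting in (4) gives $\mathbb E_\theta V^{40}\le\prod_l(1-\delta_l/2)$, and so $\mathbb E_\theta V\le\exp(-\sum_l\delta_l/80)$.

Finally, average over the radii. By (2), each doubly occupied cell contributes an independent factor with mean at most

$$1-\frac1{160L^d}\int_{|w|\le L/4}\frac{dw}{1+8|w|^2/\sigma^2}\le1-c\gamma(\varepsilon).$$

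The winning probability is at most $e^{-cN\gamma(\varepsilon)}+e^{-cN}$. ∎

*Proof of Theorem 3.* Lemma 9 gives the upper bound. In the stated range, Theorem 1(i) gives a shared policy with return at least $1-1/N$ and expected cost $O(N\varepsilon^2)$. Markov's inequality and Lemma 7 turn it into a silent policy with return at least $\exp(-CN\varepsilon^2)$. ∎

### B.3 Mistaken Identity

**Lemma 10.** *Let $\varepsilon\ge N^{-1/(4d)}$. Uniformly over shared policies, the probability of winning at cost at most $cN\min\{1,(\varepsilon^2\log N)^{d/2}\}$ is $o(1)$.*

*Proof.* Keep only the pairs with $r_l\le\frac14\sigma\sqrt{\log N}$. By (2) and a Chernoff bound, with probability $1-o(1)$ their number satisfies

$$m\ge cN\min\{1,(\varepsilon^2\log N)^{d/2}\}\ge cN^{3/4}.$$

Fix such an $x$. It suffices to bound the probability of winning at cost at most $m/100$.

An agent's *data* are its view and coins. The data are independent, with laws $\mu_1,\dots,\mu_N$. For a pair $\{j,j'\}$, the law $\mu_{j'}$ is the law of agent $j$'s data at $S_lx$. Since $|x-S_lx|^2=8r_l^2$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives, for every event $D$,

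$$\mu_j(D)^2\le e^{8r_l^2/\sigma^2}\mu_{j'}(D)\le\sqrt N\,\mu_{j'}(D).\tag{5}$$

For a transcript $\mathsf t$, let $A_{\mathsf t}$ be the set of data with which an agent stays quiet throughout $\mathsf t$. Call $\mathsf t$ *unlikely* if at least $m/4$ agents have $\mu_j(A_{\mathsf t})<1/2$.

If a transcript $\mathsf t$ of cost at most $m/100$ occurs, at most $m/100$ agents have data outside $A_{\mathsf t}$. For an unlikely transcript, this has probability at most $e^{-m/32}$ by Hoeffding's inequality. By Lemma 7, all unlikely transcripts of this cost together have probability at most $3^{m/100+1}e^{-m/32}=o(1)$.

Now condition on any other transcript of this cost, and on who transmitted in each slot. This event is a product of events on individual data, so the actions remain independent. At least $m/2$ pairs consist of two quiet agents that both have $\mu_j(A_{\mathsf t})\ge1/2$. Their data have laws $\mu_j(\cdot\mid A_{\mathsf t})$.

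For such a pair, suppose $q_l\le1/2$, and let $a\ne a'$ attain the maximum in its definition. Let $D\subseteq A_{\mathsf t}$ be the data leading to action $a$. Then $\mu_j(D)\ge1/4$. By (5), agent $j'$ plays $a$ with conditional probability at least $1/(16\sqrt N)$.

Thus $q_l\ge1/(16\sqrt N)$ for all these pairs. Lemma 8 bounds the conditional winning probability by $\exp(-m/(160\sqrt N))=o(1)$. ∎

### B.4 Unseen Agents

**Lemma 11.** *Let $\rho\le1/8$, and suppose each agent sees exactly its own position and the unordered positions within distance $3\rho$. Every silent shared policy wins with probability at most $3\sqrt N e^{-cN/k}$.*

*Proof.* Replace the agents by a Poisson process of intensity $N$, marked with private coins, and extend the policy arbitrarily to views of any size. A win means that each landmark is chosen exactly once. There are exactly $N$ points with probability at least $1/(3\sqrt N)$, so it suffices to bound the new winning probability by $e^{-cN/k}$.

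Choose $n\ge cN/k$ boxes of side $\rho$ at mutual distances greater than $6\rho$. Condition on the process outside them. Their contents $\omega_1,\dots,\omega_n$ are independent, with laws $\mu_i$ and with counts $X_i$ that are Poisson of mean $k$.

Let $B_i$ be the multiset of actions of the agents within $3\rho$ of box $i$. It depends only on $\omega_i$, and its size is $X_i$ plus a constant. The remaining actions form a fixed multiset $B_0$. The team wins exactly when $B_0,\dots,B_n$ partition $[N]$.

Let $e^{-D}>0$ be the winning probability, and let $\nu$ be the law of the contents given a win. Then $D=\mathrm{KL}(\nu\,\|\prod_i\mu_i)$. Following Radhakrishnan (1997), reveal the boxes in a uniformly random order. Call a content of box $i$ *excluded* if its multiset has a repetition or meets $B_0$ or an earlier $B_j$.

Given the earlier boxes, $\nu$ puts no mass on excluded contents. The chain rule and $-\log(1-w)\ge w$ give

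$$D\ge\sum_i\Pr[\omega_i'\text{ is excluded}],$$

where $\omega\sim\nu$ and $\omega_i'\sim\mu_i$ is independent of it. If the count $X_i'$ of $\omega_i'$ exceeds $X_i$, then its multiset has a repetition or meets some $B_j$ with $j\ne i$. It is then excluded with probability at least $1/2$ over the order. Hence $D\ge\frac12\sum_i\Pr[X_i'>X_i]$.

For two independent Poisson variables of mean $k\ge1$, the first exceeds the second with probability at least $1/4$. The marginals of $\nu$ satisfy $\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le D$. Pinsker's inequality and Cauchy–Schwarz therefore give

$$D\ge\tfrac12\big(n/4-\sqrt{nD/2}\big).$$

This forces $D\ge n/32$. ∎

### B.5 Combining the Bounds

Suppose a shared policy has return at least $1/2$ and expected cost $b$. With probability at least $1/4$, it wins at cost at most $4b$.

**Noise terms.** Lemmas 7 and 9 give $b\ge cN\gamma(\varepsilon)-C$. If $\varepsilon<N^{-1/(4d)}$, then $(\varepsilon^2\log N)^{d/2}\le C\gamma(\varepsilon)$. Otherwise Lemma 10 applies. In both cases,

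$$b\ge cN\min\{1,\varepsilon^2+(\varepsilon^2\log N)^{d/2}\}-C.\tag{6}$$

**Range term.** We claim that $b\ge cN/k-C\log N$. This is trivial if $\rho>1/8$. If $\tau>\rho$, then $\varepsilon^2\log N\ge C_1^{-2}$ and the claim follows from (6).

In the remaining case, on $\mathcal E$ every measured point in a view comes from an agent at true distance at most $3\rho$. Agents with the exact views of Lemma 11 can therefore simulate the policy by generating their own noise. They win at cost at most $4b$ with probability at least $1/5$. Lemmas 7 and 11 prove the claim.

Averaging this bound with (6) proves Theorem 1(ii). ∎

## Appendix C: Proof of Theorem 2

### C.1 Silent Naming below the Threshold

We may assume $\sigma\le\sigma_*$. Put $\sigma_1=4\sigma\sqrt{2\log N}$ and $\sigma_2^2=\sigma^2+\sigma_1^2$. Construct the tags of Section 4.1 for noise level $\sigma_2$. Then $\tau=O(\sigma\log N)$, so $10\tau\le\Lambda$. By Lemma 5(d), some agent is crowded with probability at most

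$$CN^2(\sigma\log N)^d\le C\sigma/\sigma_* .$$

Fix an $x$ with no crowded agent.

**One observer.** Correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2009) samples from any law on a finite set using one common seed, so that the samples from two laws differ with probability at most twice their total variation distance. Use it to draw $T(y)\sim P_y$.

Let $\nu(y)$ rank the points of $y$ by the first tag of $T(y)$ that they own, with $\nu(y)=\bot$ if some point owns none. This map is permutation equivariant. By Lemma 5(a,b), $\nu(x)\ne\bot$ almost surely, and $\nu(y)=\nu(x)$ whenever $y$ is close and $T(y)=T(x)$.

Squared Hellinger distance is subadditive over products. For close $y$, Lemma 5(c) gives

$$\mathrm{TV}(P_x,P_y)^2\le\frac{\pi^2}4\sum_t(\phi_t(x)-\phi_t(y))^2\le C\sum_j\frac{|y_j-x_j|^2}{\bar\Delta_j(x)^2}.$$

For a fixed seed, let $\beta=\Pr_\xi[\nu(x+\sigma_2\xi)\ne\nu(x)]$. Its mean over the seed is at most $N^{-6}+C\sqrt{\Psi(x)}$.

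**All observers.** Agent $i$ looks for a ranking that $\nu(y^i+\sigma_1\zeta)$ takes with probability greater than $1/2$ over a standard Gaussian $\zeta$. If one exists, it takes its own rank as its name. By equivariance, this rule depends only on its view.

The function $g(y)=\Pr_\zeta[\nu(y+\sigma_1\zeta)=\nu(x)]$ is $1/\sigma_1$-Lipschitz, and $\mathbb E\,g(x+\sigma\xi)=1-\beta$. Let $p=\Pr[g(x+\sigma\xi)\le1/2]$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) says that the $u$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+u)$. With $u=\sqrt{2\log N}$, it gives

$$4\beta\ge\Pr[g(x+\sigma\xi)\le3/4]\ge\Phi(\Phi^{-1}(p)+u)\ge\min\{1/2,Np\}.$$

The last step uses $\Phi(w-u)\le e^{-u^2/2}\Phi(w)$ for $w\le0$. Hence some agent fails to recover $\nu(x)$ with probability at most $\min\{1,Np\}\le8\beta$.

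Average over $x$ and the seed, and use $\mathbb E\Psi\le C\sigma_2^2\Gamma^2+N^{-4}$. Naming fails with probability at most $C\sigma/\sigma_*+1/N$. Fix a seed that does at least this well and apply Lemma 4. ∎

### C.2 The Matching Lower Bound

Use the construction of Appendix B.1, keeping only the pairs with $r_l\ge N^{-1/10}L$. Let $\Sigma=\sum_lr_l^{-2}$. By (2), each doubly occupied cell contributes an independent term, bounded by $N^{1/5}L^{-2}$, with mean

$$L^{-d}\int_{N^{-1/10}L\le|w|\le L/4}|w|^{-2}\,dw\ge c\Gamma^2/N .$$

By Chebyshev's inequality, $\Sigma\ge c\Gamma^2$ with probability $1-o(1)$. Fix a torus on which this holds, and define

$$\mathcal G=\Big\{\theta:\sum_lq_l(x(\theta))\le\tfrac1{10}\Big\}.$$

This set is closed and invariant under every $S_l$. Outside it, Lemma 8 gives $V\le e^{-1/50}$. It suffices to prove $\Pr[\mathcal G^c]\ge c\min\{1,\sigma/\sigma_*\}$, and we may assume $\mathcal G\ne\emptyset$.

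**Few pairs are undecided near $\mathcal G$.** Put $f_l=2p_l-1$ and $R=\sigma\sqrt{(\log N)/20}$. By (3), $f_l$ is $1/s$-Lipschitz. If $|x'-x|\le R$, Cauchy–Schwarz gives

$$p_l(x')^2\le e^{R^2/s^2}p_l(x)=N^{1/10}p_l(x),$$

and the same holds for $1-p_l$. Thus $|f_l(x')|\le1/2$ implies $q_l(x)\ge N^{-1/10}/16$. At any point within $R$ of $x(\mathcal G)$, at most $2N^{1/10}$ pairs have $|f_l|\le1/2$.

**Test functions.** Define Lipschitz functions on the torus by

$$\chi(\theta)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(x(\theta),x(\mathcal G))}R\Big\},\qquad H_l=\chi\cdot\operatorname{clip}_{[-1,1]}(2f_l).$$

On $\mathcal G$ we have $|f_l|\ge4/5$, so $|H_l|=1$. Moreover, $H_l$ changes sign when $\pi$ is added to $\theta_l$. Its variation around each $\theta_l$-circle is therefore at least four times its maximum absolute value on that circle. Hence

$$\mathbb E\sum_lr_l^{-2}|\partial_lH_l|\ge\frac2\pi\,\Sigma\,\Pr[\mathcal G].\tag{7}$$

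We now bound the same sum from above. It vanishes almost everywhere on $\mathcal G$, where every $H_l$ is at an extreme value.

The map $\theta\mapsto x(\theta)$ is $1$-Lipschitz in the coordinates $\sqrt2r_l\theta_l$. Consequently, almost everywhere,

$$\sum_lr_l^{-2}(\partial_l\chi)^2\le2/R^2,\qquad|\partial_lf_l|\le2r_l/\sigma .$$

Where $\chi>0$, at most $2N^{1/10}$ of the clipped factors have a nonzero derivative. The product rule and Cauchy–Schwarz give

$$\sum_lr_l^{-2}|\partial_lH_l|\le\frac{\sqrt{2\Sigma}}R+\frac{8N^{1/5}}{\sigma L}\le\frac{2\sqrt\Sigma}R .$$

The last step holds for large $N$ because $\sqrt\Sigma\ge c\sqrt N/L$.

Comparing with (7) yields $\Pr[\mathcal G^c]\ge\Pr[\mathcal G]\,R\sqrt\Sigma/\pi$. Since $R\sqrt\Sigma\ge c\sigma/\sigma_*$, we conclude that $\Pr[\mathcal G^c]\ge c\min\{1,\sigma/\sigma_*\}$. ∎
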